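\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Denjoy continua as control sets of a linear control system}
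\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a one-input linear control system on the five-dimensional group $S^1\ltimes\C^2$, satisfying the Lie algebra rank condition, in which the suspension of every Sturmian shift occurs as a control set. This single system has a continuum of pairwise non-homeomorphic compact control sets. It consists of two systems on $SE(2)$ that share their input. The construction requires equal positive expansion rates, and a long control interval with one endpoint near the mean of the two frequencies.
\end{abstract}

\section{Introduction}

When a control system is not controllable, its recurrent behavior is organized by its control sets, the maximal regions of approximate controllability. A description of the system should therefore say which sets these are.

For a linear control system (LCS) on a solvable Lie group, much is known about the control sets with nonempty interior. Da Silva \cite{DS1} proved existence and uniqueness under the Lie algebra rank condition and a compactness hypothesis, and obtained further uniqueness results in \cite{DS2}. One-input systems on three-dimensional solvable nonnilpotent groups are studied in \cite{DGO}. There are analogous results for $SE(3)$ \cite{DD} and for hyperbolic affine systems \cite{CSS}.

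Less is known about control sets with empty interior. For a classical linear system in the plane with an unstable focus, the boundary of the open control set is a periodic orbit, and it is the only other control set \cite{ADM}; see also \cite{NBSN} for switching between two foci. Ayala, Da Silva and Otero Robles \cite{ADO} treated the group of proper motions $SE(2)=S^1\ltimes\C$. In complex notation, they reduce a one-input LCS with a nonsingular drift matrix to
\begin{equation}\label{planar}
\dot t=u,\qquad \dot z=\bigl(\lambda+i(\mu-u)\bigr)z-1,\qquad u\in\Omega .
\end{equation}
For $\lambda>0$ they obtain a bounded open control set. If $\mu\in\Omega$, they find further control sets in its boundary: a periodic orbit when $\mu\neq0$, and a circle of one-point control sets when $\mu=0$.

One may hope for a description of the same kind, by a short list of shapes such as points, circles and tori, on the groups $S^1\ltimes\C^n$. We show that already for $n=2$ no countable list is enough. Consider two copies of (\ref{planar}) with a common input,
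\begin{equation}\label{example}
\dot t=u,\qquad \dot z_1=(\lambda-iu)z_1-1,\qquad \dot z_2=(\lambda-2i-iu)z_2-1,\qquad u\in[-1,M-1],
\end{equation}
where $\lambda>0$ is arbitrary and $M$ is large enough in terms of $\lambda$. We prove in Theorem \ref{main} that, for \emph{every} $\omega\in[0,1]$, this system has a control set homeomorphic to the suspension of the Sturmian shift of slope $\omega$. For $\omega=p/q$ in lowest terms, it is a periodic orbit of period $q\pi$. For irrational $\omega$ it is a Denjoy continuum, which contains no equilibrium and no periodic orbit. Hence the control sets of (\ref{example}) fall into $2^{\aleph_0}$ homeomorphism classes. No control system can have more, because control sets are pairwise disjoint. We know of no earlier example of an LCS with a Denjoy continuum as a control set.

The proof maximizes linear functionals over the set of bounded solutions. This gives a one-parameter family of discounted optimal control problems on the circle, to which we apply ideas from Aubry--Mather theory \cite{AL,Ma,Ba}: optimal trajectories do not cross, so they have a rotation number, which varies continuously with the parameter. Dissipative versions of that theory appear in \cite{LC,MS}, and Aubry--Mather sets made of singular trajectories of a single-input system appear in \cite{BM}. Our payoff does not depend on the velocity and our trajectories are bang-bang, so we prove what we need directly. To identify the control sets exactly, we show that for large $M$ an optimal trajectory is determined by a sequence of digits. This step is modeled on the anti-integrable limit of Aubry and Abramovici \cite{AA}.

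Section 2 reduces the LCS to a control-affine system on $\C^2$. Section 3 constructs the control sets of that system, and Section 4 lifts them to the group.

\section{Preliminaries}

Here we fix the terminology, introduce the systems, and recall the spaces that will appear as control sets. A general reference for control sets is \cite{CK}.

\subsection{Control-affine systems and control sets}

Consider a system $\dot x=f_0(x)+uf_1(x)$ on a manifold, with measurable controls taking values in a compact interval $\Omega$. We write $\OC^+(x)$ for the set of points reachable from $x$, and $\OC^-(x)$ for the set of points from which $x$ is reachable. The Lie algebra rank condition (LARC) holds if $f_0,f_1$ and their iterated brackets span every tangent space.

\begin{definition}\label{control}
A nonempty set $D$ is a \emph{precontrol set} if, for each $x\in D$,
\begin{enumerate}
\item some solution starting at $x$ stays in $D$ for all positive times;
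\item $D\subset\overline{\OC^+(x)}$.
\end{enumerate}
A \emph{control set} is a maximal precontrol set.
\end{definition}

In \cite{ADO} the controls are piecewise constant. Our results hold for that class as well: conditions 1 and 2 will be verified with piecewise constant controls, while the proofs of maximality apply to all measurable ones.

\subsection{Linear control systems on $S^1\ltimes\C^2$}

Let $S^1=\R/2\pi\Z$, and let $G=S^1\ltimes\C^2$ have the product $(t,v)(t',v')=(t+t',v+\rme^{it}v')$. This is the solvable group of pairs of proper motions of the plane with the same rotation part. For $\lambda>0$ and $\mu\in\R$ put
$$\xi=(1,1),\qquad J=\diag(1,-1),\qquad A=\lambda+i\mu+iJ,$$
$$\XC(t,v)=\bigl(0,Av+(1-\rme^{it})\xi\bigr),\qquad Y(t,v)=(1,0).$$
The field $Y$ is left-invariant. The field $\XC$ is \emph{linear}, since its flow
$$(t,v)\mapsto\Bigl(t,\ \rme^{sA}v+(1-\rme^{it})\int_0^s\rme^{rA}\xi\,dr\Bigr)$$
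consists of automorphisms. We study the one-input LCS
\begin{equation}\tag{$\Sigma_G$}
\dot g=\XC(g)+uY(g),\qquad u\in\Omega=[\mu+m,\mu+M],
\end{equation}
where $0$ is an interior point of $\Omega$. The next reduction is the one used for $SE(2)$ in \cite{ADO}.

\begin{proposition}\label{conjugation}
The system $\Sigma_G$ satisfies the LARC. In the coordinates $t$ and $z=\rme^{-it}(v+A^{-1}\xi)$, and with $w=u-\mu$, it consists of the equation $\dot t=\mu+w$ and the system
\begin{equation}\tag{$\Sigma_{\C^2}$}
\dot z=(\lambda+iJ-iw)z-\xi,\qquad w\in[m,M].
\end{equation}
\end{proposition}

\begin{proof}
Up to sign, $[\XC,Y]=(0,i\rme^{it}\xi)$, and bracketing a field $(0,\rme^{it}\eta)$ with $Y$ or $\XC$ replaces $\eta$ by $i\eta$ or $A\eta$. Since $\xi,A\xi$ is a complex basis of $\C^2$, the LARC holds. The vector $y=v+A^{-1}\xi$ satisfies $\dot y=Ay-\rme^{it}\xi$, which gives $\dot z=(A-iu)z-\xi$.
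\end{proof}

We use the coordinates $(t,z)$ from now on. System (\ref{example}) is the case $\mu=-1$, $m=0$.

\subsection{Sturmian shifts and Denjoy continua}

For $\omega\in[0,1]$, the \emph{Sturmian shift} of slope $\omega$ is the compact set
$$X_\omega=\bigl\{d\in\{0,1\}^\Z;\ |d_j+\dots+d_{j+n-1}-n\omega|<1\ \mbox{ for all }j\in\Z,\ n\geq1\bigr\},$$
with the shift map $T$. Its elements are the difference sequences of $\lfloor j\omega+\vartheta\rfloor$ and of $\lceil j\omega+\vartheta\rceil$, for $\vartheta\in\R$. The following facts are classical \cite{MH}. The shift $X_\omega$ is minimal, that is, every forward orbit is dense. If $\omega=p/q$ in lowest terms, it is one orbit of period $q$. If $\omega$ is irrational, it is a Cantor set, and $d\mapsto\vartheta \bmod 1$ is a factor map onto the rotation by $\omega$ whose one-point fibers are dense in $X_\omega$.

Let $\DD_\omega$ be the quotient of $X_\omega\times\R$ by the relation $(d,s+\pi)\sim(Td,s)$. Translation in $s$ induces a minimal flow on $\DD_\omega$. For irrational $\omega$, the space $\DD_\omega$ is called a \emph{Denjoy continuum}. These spaces were classified by Fokkink \cite{Fo} and by Barge and Williams \cite{BW}.

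\begin{theorem}\label{fokkink}
For irrational $\omega$ and $\omega'$, the continua $\DD_\omega$ and $\DD_{\omega'}$ are homeomorphic if and only if $\omega$ and $\omega'$ lie in the same orbit of $GL(2,\Z)$, acting by fractional linear maps.
\end{theorem}

\section{A class of control-affine systems on $\C^2$}

In this section we realize each $\DD_\omega$ as a control set of $\Sigma_{\C^2}$. Throughout, $M>3$ and $|m|\leq1/M$.

A \emph{phase} is a Lipschitz function $\phi$ with $m\leq\phi'\leq M$ almost everywhere. Thus the phases are the primitives of the controls $w$. Put
$$R_\phi(s)=\diag\bigl(\rme^{i(\phi(s)-s)},\rme^{i(\phi(s)+s)}\bigr).$$
The solutions for the control $w=\phi'$ are characterized by
\begin{equation}\label{solution}
\rme^{-\lambda a}R_\phi(a)z(a)-\rme^{-\lambda b}R_\phi(b)z(b)=\int_a^b\rme^{-\lambda s}R_\phi(s)\xi\,ds .
\end{equation}
Exactly one of them is bounded in positive time, namely
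\begin{equation}\label{bounded}
z_\phi(a)=\rme^{\lambda a}R_\phi(a)^{-1}\int_a^\infty\rme^{-\lambda s}R_\phi(s)\xi\,ds .
\end{equation}
Adding $2\pi$ to $\phi$ changes neither $R_\phi$ nor $z_\phi$. The phase $S\phi(s):=\phi(s+\pi)-\pi$ satisfies $R_{S\phi}(s)=R_\phi(s+\pi)$ and $z_{S\phi}(s)=z_\phi(s+\pi)$. Limits of phases are always locally uniform.

\subsection{Invariant subsets}

Let $K$ be the set of initial points of solutions that are bounded in positive time. It is invariant in negative time. For any $a,y\in\R$ we have $K=\{z_\phi(a);\ \phi(a)=y\}$, so $K$ is compact by the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{nested}
If $z$ is a solution with phase $\phi$, the sets $\rme^{-\lambda s}R_\phi(s)(z(s)-K)$ decrease as $s$ increases. Moreover, every precontrol set of $\Sigma_{\C^2}$ is contained in $K$.
\end{lemma}

\begin{proof}
Let $a<b$, and let $\tilde z$ be a solution with the same control and $\tilde z(b)\in K$. Then $\tilde z(a)\in K$, and $\rme^{-\lambda s}R_\phi(z-\tilde z)$ is constant by (\ref{solution}). This proves the first claim. Since $R_\phi$ is unitary, $\rme^{-\lambda s}\dist(z(s),K)$ is nondecreasing. If $z$ stays in a precontrol set for $s\geq0$, then $z(0)\in\overline{\OC^+(z(1))}$. Hence $\dist(z(0),K)\geq\rme^{\lambda}\dist(z(0),K)$, and $z(0)\in K$.
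\end{proof}

The next statement is of a known kind \cite{ADO,CSS,DS1}. It serves only to locate the new control sets.

\begin{proposition}\label{open}
The system $\Sigma_{\C^2}$ has an open control set $\CC$ with $\overline{\CC}=K$, and $S^1\times\CC$ is the only control set of $\Sigma_G$ with nonempty interior.
\end{proposition}

\begin{proof}
Choose $w_*\in\{2,3\}$ with $\mu+w_*\neq0$, and let $z_*$ be the equilibrium for $w_*$. As a real system, the linearization at $z_*$ has the four distinct eigenvalues $\lambda\pm i(w_*\pm1)$, and both components of its input vector $-iz_*$ are nonzero. It is therefore controllable, so $z_*$ is interior to $\OC^+(z_*)$ and to $\OC^-(z_*)$. All solutions for $w_*$ tend to $z_*$ in negative time, whence $\OC^+(z_*)=\C^2$.

Thus $\CC=\OC^-(z_*)$ is an open precontrol set. So is $S^1\times\CC$, because $t$ can be adjusted by waiting at $z_*$. Both are maximal, being open and invariant in negative time. The set $\CC$ contains $z_\phi(0)$ whenever $\phi'$ is piecewise constant and eventually equal to $w_*$, so it is dense in $K$. By Lemma \ref{nested}, any control set of $\Sigma_G$ with nonempty interior meets $S^1\times\CC$, and hence equals it.
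\end{proof}

\subsection{Maximizers}

For $\kappa\in(-1,0]$ define
$$\ell(z)=\frac{1+\kappa}{2}\re z_1+\frac{1-\kappa}{2}\re z_2,\qquad L(s,\phi)=\cos s\cos\phi+\kappa\sin s\sin\phi,$$
so that $\ell(R_\phi(s)\xi)=L(s,\phi(s))$. The \emph{payoff} of a phase on an interval is the integral of $\rme^{-\lambda s}L(s,\phi(s))$ over it.

\begin{definition}
A phase $\phi:\R\to\R$ is a \emph{maximizer} if, for every $a\in\R$, its payoff on $[a,\infty)$ is maximal among the phases with the same value at $a$.
\end{definition}

Along a solution $z$ with phase $\phi$, put
\begin{equation}\label{excess}
E(s)=\min_{y\in K}\ell\bigl(\rme^{-\lambda s}R_\phi(s)(z(s)-y)\bigr).
\end{equation}
This function is nondecreasing by Lemma \ref{nested}, and $E(s)\leq0$ when $z(s)\in K$. By (\ref{bounded}), $\phi$ is a maximizer if and only if $E\equiv0$ along $z_\phi$. In that case $z_\phi$ lies in $\partial K$.

The set of maximizers is invariant under $S^{\pm1}$ and under $\phi\mapsto\phi\pm2\pi$. If $(\kappa_n,m_n)\to(\kappa,m)$, then a limit of maximizers $\phi_n$ for $(\kappa_n,m_n)$ is a maximizer for $(\kappa,m)$. Indeed, payoffs pass to the limit, and a competitor $\tilde\phi$ on $[a,\infty)$ is the limit of the competitors that start at $\phi_n(a)$ with derivative $\max(\tilde\phi',m_n)$. In particular, the set of maximizers modulo $2\pi$ is compact. It is nonempty, as one sees by taking a limit modulo $2\pi$ of optimal phases on $[-n,\infty)$.

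\begin{proposition}\label{order}
Assume $\kappa<\min(0,m)$. Then the derivative of a maximizer is piecewise constant, with values $m$ and $M$. Two maximizers that agree at one time agree at all times.
\end{proposition}

\begin{proof}
Write $f(s)=\cos s+i\kappa\sin s=|f(s)|\rme^{i\alpha(s)}$, with $\alpha$ continuous and $\alpha(0)=0$. Then $\alpha'=\kappa/|f|^2\leq\kappa$ and $\alpha(s+\pi)=\alpha(s)-\pi$. For a maximizer $\phi$ put
$$\psi=\phi-\alpha,\qquad \sigma(s)=\int_s^\infty\rme^{-\lambda r}\partial_\phi L(r,\phi(r))\,dr .$$
Since $L=|f|\cos\psi$, we have
\begin{equation}\label{switch}
\sigma'=\rme^{-\lambda s}|f|\sin\psi,\qquad \psi'\geq m-\kappa>0 .
\end{equation}
If a control $\tilde w$ differs from $\phi'$ only on a bounded interval, the derivative of the payoff in the direction $\tilde w-\phi'$ is $\int\sigma(\tilde w-\phi')$, and this must be nonpositive. So $\phi'=M$ where $\sigma>0$, and $\phi'=m$ where $\sigma<0$. By (\ref{switch}), the zeros of $\sigma'$, and hence those of $\sigma$, are isolated. This proves the first claim.

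The pair $(\phi(b),\sigma(b))$ determines the sign of $\sigma$ just before and just after $b$. This is clear if $\sigma(b)\neq0$. If $\sigma(b)=0$, it follows from (\ref{switch}), since $\psi$ is strictly increasing. Consequently, the set of times at which two maximizers have the same pair $(\phi,\sigma)$ is open and closed.

Next, $\phi'$ is not constant on any half-line $(-\infty,b]$. If it were equal to $w\in\{m,M\}$ there, then $\sigma(s)=\rme^{-\lambda s}\tau(s)+\mathrm{const}$ on that half-line, where $\tau\not\equiv0$ is a trigonometric polynomial with the nonzero frequencies $w\pm1$. As $s\to-\infty$ we have $\liminf\tau<0<\limsup\tau$. So $\sigma$ would take both signs, a contradiction.

Now let $\phi_1,\phi_2$ be maximizers with $\phi_1(b)=\phi_2(b)$. They have the same payoff on $[b,\infty)$. Hence the phase $\phi_3$, equal to $\phi_1$ before $b$ and to $\phi_2$ after $b$, is a maximizer. The functions $\sigma_1$ and $\sigma_3$ both vanish at a switching time of $\phi_1$ before $b$, so $\phi_3=\phi_1$. The pairs $(\phi_3,\sigma_3)$ and $(\phi_2,\sigma_2)$ agree after $b$, so $\phi_3=\phi_2$.
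\end{proof}

\subsection{The digits of a maximizer}

Fix a compact interval $I\subset(0,\infty)$. From here on we assume that $M$ is large and that
\begin{equation}\label{standing}
\lambda\in I,\qquad |m|\leq\frac1M,\qquad -\frac{11}{M}\leq\kappa<\min(0,m).
\end{equation}
We put $c=-M\kappa\in(0,11]$. The symbols $O$ and $o$ refer to $M\to\infty$, and are uniform over the parameters (\ref{standing}) and over all maximizers.

\begin{lemma}\label{local}
Let $0<\delta<1$. If $M$ is large enough, every maximizer satisfies $\dist(\phi(s),2\pi\Z)<\delta$ for $|s|\leq\pi/2-\delta$.
\end{lemma}

\begin{proof}
Maximizing the payoff amounts to minimizing the discounted integral of $\Delta=|f|-L\geq0$. We build a competitor starting from $\phi(-\pi/2)$. On each interval $[j\pi-\pi/2,j\pi+\pi/2]$, $j\geq0$, it has slope $M$ until it reaches $j\pi+2\pi\Z$, and slope $m$ afterwards. The first part lasts at most $2\pi/M$, and on it $\Delta\leq2|f|=O(1/M)$. On the second part $L=|\cos s|+O(M^{-2})$, while
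$$|f|-|\cos s|\leq\min\bigl(|\kappa|,\kappa^2/|\cos s|\bigr)\leq|\kappa|^{3/2}|\cos s|^{-1/2}.$$
Summing over $j$ and using the optimality of $\phi$, we get
$$\int_{-\pi/2}^{\pi/2}\Delta(s,\phi(s))\,ds=O(M^{-3/2}).$$
Suppose the conclusion fails at $s_1$. For $|s-s_1|\leq\delta/(2M)$ we then have
$$\Delta(s,\phi(s))\geq\cos s\,(1-\cos\phi(s))-|\kappa|\geq\sin(\delta/2)\bigl(1-\cos(\delta/2)\bigr)-11/M .$$
For large $M$, the integral is thus at least a positive constant times $1/M$, a contradiction.
\end{proof}

Applying the lemma to $S^j\phi$, we can write
$$\phi(j\pi)=j\pi+2\pi N_j+x_j,\qquad N_j\in\Z,\quad x_j=o(1).$$
The integers $d_j=N_{j+1}-N_j$ are the \emph{digits} of $\phi$. The increment of $\phi$ on $[j\pi,(j+1)\pi]$ is $(2d_j+1)\pi+o(1)$ and is at least $m\pi$, so $d_j\geq0$. Each digit is a locally constant function of the maximizer, and $S$ shifts the digits.

A maximal interval on which $\phi'=M$ is called a \emph{ramp}, and one on which $\phi'=m$ is called a \emph{pause}.

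\begin{lemma}\label{ramps}
Every ramp lies within $o(1)$ of a point of $\pi/2+\pi\Z$. The interval $[j\pi,(j+1)\pi]$ contains at least one ramp and at most $d_j+1$ ramps. Moreover, $x_j=O(1/M)$.
\end{lemma}

\begin{proof}
By Lemma \ref{local}, neither a ramp nor a pause contains a whole interval $[j\pi,(j+1)\pi]$. So they are bounded, and $\sigma$ vanishes at their ends. Looking at an interior extremum of $\sigma$ and using (\ref{switch}), we find that each ramp contains a time with $\psi\in\pi+2\pi\Z$, and each pause contains a time with $\psi\in2\pi\Z$.

By symmetry we may take $j=0$ and $N_0=0$. Fix a small $\delta>0$. On $|s|\leq\pi/2-\delta$ we have $|\phi|<\delta$ and $\alpha=o(1)$. No ramp lies inside this interval, and a ramp can enter it by at most $2\delta/M$. This proves the first claim. On $[0,\pi]$, the function $\psi$ increases from $x_0$ to $2\pi(d_0+1)+x_1$, which gives the second.

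The pause containing $0$ is thus an interval $[a,b]$ with $a=-\pi/2+o(1)$ and $b=\pi/2+o(1)$. The equality $\sigma(a)=\sigma(b)$ reads
\begin{equation}\label{long}
H(x_0,a,b)=0,\qquad\mbox{where}\quad H(x,a,b)=\int_a^b\rme^{-\lambda s}\partial_\phi L(s,x+ms)\,ds .
\end{equation}
For such $a,b$ and for $x=o(1)$,
\begin{equation}\label{longder}
\partial_xH=-\int_{-\pi/2}^{\pi/2}\rme^{-\lambda s}\cos s\,ds+o(1)\leq-1,\qquad \partial_aH=O(1),\qquad\partial_bH=O(1).
\end{equation}
Since $H(0,a,b)=O(1/M)$, we obtain $x_0=O(1/M)$.
\end{proof}

Write the switching times in $[j\pi,(j+1)\pi]$ as $j\pi+\pi/2+r_k/M$, with $r_1<r_2<\cdots$, and let $\br_j=(r_1,r_2,\dots)$.

\begin{lemma}\label{shape}
For $M$ large enough, it holds that:
\begin{enumerate}
\item If $d_j=0$, then $\br_j=\bigl(-\frac\pi2,\frac\pi2\bigr)+o(1)$;
\item If $d_j=1$, then $\br_j=\bigl(1-c,\ 1-c+\frac{3\pi}2,\ c-1-\frac{3\pi}2,\ c-1\bigr)+o(1)$;
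\item The digit $1$ does not occur if $c\leq2$, and the digit $0$ does not occur if $c=11$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $j=0$, $N_0=0$ and $d=d_0\in\{0,1\}$. It suffices to argue along a sequence with $M\to\infty$ on which $c$ converges, and on which $d$ and the number of ramps are constant. We regard $\phi$ as a function of $r=M(s-\pi/2)$, so it has slope $1$ on ramps and slope $m/M$ on pauses. Put
$$P(r)=M\rme^{-\lambda r/M}\sin(r/M),\qquad Q(r)=c\,\rme^{-\lambda r/M}\cos(r/M).$$
The increment of $\phi$ on $[0,\pi]$, and the vanishing of $\sigma$ at consecutive switching times, give
\begin{equation}\label{length}
\Bigl(1-\frac mM\Bigr)\sum_k(r_{2k}-r_{2k-1})=(2d+1)\pi+x_1-x_0-m\pi,
\end{equation}
\begin{equation}\label{arcs}
\frac1{r_{k+1}-r_k}\int_{r_k}^{r_{k+1}}(P\sin\phi-Q\cos\phi)\,dr=0 .
\end{equation}
By Lemma \ref{ramps}, $r_k=o(M)$. In this range $P=o(M)$, $P'=1+o(1)$ and $Q=c+o(1)$. The ramps have bounded length by (\ref{length}). Integrating (\ref{arcs}) by parts on a ramp $[a,b]$, we get
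\begin{equation}\label{parts}
P(a)\cos\phi(a)-P(b)\cos\phi(b)=(c-1)\bigl(\sin\phi(b)-\sin\phi(a)\bigr)+o(1).
\end{equation}
The first ramp starts at the value $O(1/M)$, and the last one ends at $(2d+1)\pi+O(1/M)$. Since $P=o(M)$, errors of size $O(1/M)$ in $\phi$ do not affect (\ref{parts}).

\medskip\noindent
(a) \emph{One ramp.} Here $P(r_1)+P(r_2)=o(1)$ and $P(r_2)-P(r_1)\to(2d+1)\pi$. Hence $-r_1$ and $r_2$ tend to $(2d+1)\pi/2$. This proves item 1.

\medskip\noindent
(b) \emph{Two ramps.} Here $d=1$. Let $\gamma=\phi(r_2)$, so that $\phi(r_3)=\gamma+O(1/M)$. The two ramps contain the times where $\psi=\pi$ and $\psi=3\pi$, so the pause between them contains the time where $\psi=2\pi$. As $-\pi\leq\alpha\leq0$ on $[0,\pi]$, every limit point of $\gamma$ lies in $[\pi,2\pi]$. From (\ref{parts}),
\begin{equation}\label{two}
\begin{aligned}
P(r_2)(1-\cos\gamma)&=\gamma+(c-1)\sin\gamma+o(1),\\
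P(r_3)(1+\cos\gamma)&=\gamma-3\pi-(c-1)\sin\gamma+o(1).
\end{aligned}
\end{equation}
If $\gamma\to2\pi$ along a subsequence, then $P(r_2)\to+\infty$ while $P(r_3)$ is bounded. If $\gamma\to\pi$, then $P(r_3)\to-\infty$ while $P(r_2)$ is bounded. Both contradict $P(r_2)<P(r_3)$. So $\gamma$ stays in a compact subset of $(\pi,2\pi)$, and $\br_0$ is bounded.

By (\ref{length}) and (\ref{arcs}), any limit point satisfies $r_2-r_1=\gamma$, $r_4-r_3=3\pi-\gamma$ and
\begin{equation}\label{limit}
r_2=\frac{\gamma+(c-1)\sin\gamma}{1-\cos\gamma},\qquad
r_3=\frac{\gamma-3\pi-(c-1)\sin\gamma}{1+\cos\gamma},\qquad
r_2+r_3=2c\cot\gamma ,
\end{equation}
where the last equation comes from the pause. When we substitute the first two equations in the third, $c$ cancels and we are left with
\begin{equation}\label{F}
F(\gamma)-F(3\pi-\gamma)=0,\qquad\mbox{where}\quad F(\gamma)=\frac{\gamma-\sin\gamma}{1-\cos\gamma}.
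\end{equation}
On $(\pi,2\pi)$ we have $F'=1-(\gamma-\sin\gamma)\sin\gamma/(1-\cos\gamma)^2>0$. Thus $\gamma=3\pi/2$ is the only root of (\ref{F}) there, and it is simple. It gives the vector in item 2.

\medskip\noindent
(c) \emph{Comparison of payoffs.} On bounded intervals of $r$, the payoff multiplied by $M^2\rme^{\lambda\pi/2}$ is $\int(-r\cos\phi-c\sin\phi)\,dr+o(1)$. For $h\geq3\pi/2$ consider two profiles on $[-h,h]$ that start at $0$ and have slopes $0$ and $1$. The first has the single ramp $[-\pi/2,\pi/2]$, and its integral is $h^2-\pi^2/4-2(c-1)$. The second has the ramps $[-h,-h+3\pi/2]$ and $[h-3\pi/2,h]$, and its integral is $(c-1)(2h-3\pi-2)$. The second exceeds the first by
$$\Gamma(h)=(c-1)(2h-3\pi)-h^2+\pi^2/4 .$$
If a maximizer is $o(1)$-close to one of these profiles, we can replace that piece by a phase $o(1)$-close to the other, and continue with $\phi\pm2\pi$. The rest of the payoff is unchanged.

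For $h=3\pi/2$, the second profile is the single ramp found in (a) for $d=1$. Since $\Gamma(3\pi/2)=-2\pi^2<0$, this case does not occur, and item 2 follows from (b). If $c=11$, then $\Gamma(10)=100-30\pi+\pi^2/4>0$, which rules out the digit $0$. Finally, in item 2 the inequality $r_2<r_3$ requires $c\geq1+3\pi/2-o(1)$, which rules out $c\leq2$.
\end{proof}

\begin{proposition}\label{unique}
For $M$ large enough, two maximizers for the same parameters and with the same digit sequence $d\in\{0,1\}^\Z$ differ by a multiple of $2\pi$.
\end{proposition}

\begin{proof}
Equations (\ref{length}) and (\ref{arcs}) are $2d_0+2$ equations for the $2d_0+2$ entries of $\br_0$. On each arc $\phi$ is affine in $r$, with coefficients that are polynomials in $\br_0,x_0,m,1/M$. Writing each mean value in (\ref{arcs}) as an integral over $[0,1]$, we see that the equations extend smoothly to all real values of $(\br_0,x_0,x_1,c,\lambda,m,1/M)$.

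At $x_0=x_1=m=1/M=0$ they are solved by the vectors of Lemma \ref{shape}, and their Jacobian in $\br_0$ is invertible there for every $c\in[0,11]$. For $d_0=0$ this holds because they reduce to $r_2-r_1=\pi$ and $r_1+r_2=0$. For $d_0=1$ it holds because the elimination leading to (\ref{limit}) and (\ref{F}) divides only by nonzero quantities, and the root of (\ref{F}) is simple.

Let $\phi,\tilde\phi$ be as in the statement. By Lemma \ref{shape} and the implicit function theorem,
$$|\br_j-\tilde\br_j|\leq C\bigl(|x_j-\tilde x_j|+|x_{j+1}-\tilde x_{j+1}|\bigr),$$
with $C$ independent of $j$ and of the parameters. On the other hand, the ends of the pause around $j\pi$ are switching times, so (\ref{long}) and (\ref{longder}) give, after increasing $C$,
$$|x_j-\tilde x_j|\leq\frac CM\bigl(|\br_{j-1}-\tilde\br_{j-1}|+|\br_j-\tilde\br_j|\bigr).$$
If $M>4C^2$, the finite number $\sup_j|x_j-\tilde x_j|$ must vanish. Then $\phi(0)-\tilde\phi(0)\in2\pi\Z$, and Proposition \ref{order} applies.
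\end{proof}

\subsection{The rotation number}

We now fix $\lambda\in I$ and an $M$ large enough for the previous results, and let $\kappa$ and $m$ vary subject to (\ref{standing}).

\begin{lemma}\label{rotation}
There is a continuous function $\varrho(\kappa,m)\geq0$ such that the digits of every maximizer satisfy
\begin{equation}\label{balance}
|d_j+\dots+d_{j+n-1}-n\varrho|\leq1\qquad\mbox{for all }j\in\Z,\ n\geq1 .
\end{equation}
Moreover, for fixed $\kappa$, $m$ and $n$, any two such sums differ by at most $1$.
\end{lemma}

\begin{proof}
Let $a_n$ and $b_n$ be the least and the greatest sum of $n$ consecutive digits over all maximizers. If $\phi,\tilde\phi$ are maximizers with $N_0=\tilde N_0=0$, then $\tilde\phi(0)<\phi(0)+2\pi$. By Proposition \ref{order}, $\tilde\phi<\phi+2\pi$ everywhere, so $\tilde N_n\leq N_n+1$. Thus $b_n\leq a_n+1$.

Since $ka_n\leq a_{kn}\leq b_{kn}\leq nb_k$, the number $\varrho=\sup_na_n/n$ satisfies $a_n\leq n\varrho\leq b_n$. This gives (\ref{balance}). Along a convergent sequence of parameters, a subsequence of maximizers converges modulo $2\pi$, and the digits $d_0,\dots,d_{n-1}$ eventually agree with those of the limit. By (\ref{balance}), the values of $\varrho$ then differ by at most $2/n$. Hence $\varrho$ is continuous.
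\end{proof}

\begin{lemma}\label{zero}
If $\kappa=-2/M$, all digits of all maximizers are $0$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the convex set of pairs $(\kappa,m)$ satisfying (\ref{standing}) and $\kappa\geq-2/M$. On $\Pi$ the digit $1$ does not occur, by Lemma \ref{shape}. By (\ref{balance}), $\varrho$ takes no value in $(0,1)$ there, and $\varrho=0$ forces all digits to vanish. By continuity, it is enough to exclude that $\varrho\geq1$ on all of $\Pi$.

Suppose this is the case, take $m=0$ and let $\kappa\to0$. By (\ref{balance}), we obtain in the limit a maximizer $\phi$ for $\kappa=m=0$ with $\phi(s)-s\to+\infty$ as $s\to+\infty$.

For $\kappa=m=0$ we have $L=\cos s\cos\phi$. Given a phase $\chi$ on $[0,\pi]$, put $y=\dist(\chi,2\pi\Z)$, and let $\hat y$ be the function $y(\pi/2)+M(s-\pi/2)$ truncated to the range $[0,\pi]$. Then $\hat y$ is a phase going from $0$ to $\pi$, with $\hat y\leq y$ on $[0,\pi/2]$ and $\hat y\geq y$ on $[\pi/2,\pi]$. Its payoff is larger than that of $\chi$, unless $y=\hat y$. Since phases are now nondecreasing, any phase with maximal payoff on $[0,\pi]$, both ends being free, increases by exactly $\pi$. Choose one, $\phi_*$, going from $0$ to $\pi$, and extend it by $S\phi_*=\phi_*$.

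The maximizer $\phi$ meets some $\phi_*+2\pi k$ at a time $b>0$. Consider the phase that follows $\phi_*+2\pi k$ on $[0,b]$ and $\phi$ afterwards. Its payoff on $[0,\infty)$ is at least that of $\phi_*$, so it is maximal on every $[j\pi,(j+1)\pi]$ with $j\geq0$. It therefore increases by $\pi$ on each of these intervals, contradicting $\phi(s)-s\to+\infty$.
\end{proof}

\begin{proposition}\label{coding}
Let $|m|\leq1/M$ and $\omega\in[0,1]$. There is $\kappa\in[-11/M,-2/M]$ for which the digit map is a homeomorphism from the set of maximizers modulo $2\pi$ onto $X_\omega$, conjugating $S$ and $T$.
\end{proposition}

\begin{proof}
We first find $\kappa$ such that all digit sequences lie in $X_\omega$. At $\kappa=-2/M$ all digits vanish, and at $\kappa=-11/M$ all digits are at least $1$. If $\omega$ is irrational, continuity gives $\kappa$ with $\varrho=\omega$, and the inequalities (\ref{balance}) are then strict.

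Let $\omega=p/q$ in lowest terms. Denote by $B_+$ (resp.\ $B_-$) the set of $\kappa\in[-11/M,-2/M]$ for which some maximizer has $d_0+\dots+d_{q-1}$ greater (resp.\ smaller) than $p$. These sets are closed, and they are disjoint by Lemma \ref{rotation}. Also $-2/M\notin B_+$ and $-11/M\notin B_-$. By connectedness, some $\kappa$ belongs to neither. For this $\kappa$, any $q$ consecutive digits add up to $p$, so $\varrho=\omega$. The left side of (\ref{balance}) vanishes when $q$ divides $n$, and is not an integer otherwise. So the inequalities are again strict.

In both cases the digit map sends a nonempty compact set continuously into $X_\omega$, and it intertwines $S$ and $T$. It is onto because $X_\omega$ is minimal, and it is injective by Proposition \ref{unique}.
\end{proof}

\subsection{Control sets of $\Sigma_{\C^2}$}

It remains to pass from maximizers to control sets.

\begin{theorem}\label{reduced}
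For every compact interval $I\subset(0,\infty)$ there is $M_0$ with the following property. If $\lambda\in I$, $M\geq M_0$ and $|m|\leq1/M$, then for each $\omega\in[0,1]$ the system $\Sigma_{\C^2}$ has a compact control set $\Lambda_\omega\subset\partial\CC$ such that:
\begin{enumerate}
\item From each point of $\Lambda_\omega$ starts exactly one solution that is bounded in positive time. It stays in $\Lambda_\omega$, and its control is piecewise constant with values $m$ and $M$;
\item There is a homeomorphism $\DD_\omega\to\Lambda_\omega$ that maps the flow lines to these solutions, preserving time.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\kappa$ as in Proposition \ref{coding}. For $d\in X_\omega$, let $\phi$ be a maximizer with digits $d$ and put $\Psi(d,s)=z_\phi(s)$. This defines a continuous map $\Psi:\DD_\omega\to\partial K\subset\partial\CC$. Let $\Lambda_\omega$ be its image.

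\medskip\noindent
(a) \emph{Bounded solutions.} Follow $z_\phi$ up to a time $b$, and continue with any solution that is bounded in positive time. The function (\ref{excess}) vanishes before $b$, is nondecreasing, and is nonpositive. So it vanishes identically, and the new phase is a maximizer. By Proposition \ref{order} it equals $\phi$. This proves item 1.

\medskip\noindent
(b) \emph{$\Psi$ is injective.} Let $z_\phi(s)=z_{\tilde\phi}(\tilde s)$, with $s,\tilde s\in[0,\pi)$. By (a), $\tilde\phi=U\phi$ on $[\tilde s,\infty)$, where $U\phi=\phi(\cdot+h)+\beta$, $h=s-\tilde s$ and $\beta$ is a constant. The operator $U$ commutes with $S$, so $US^n\phi=S^n\tilde\phi$ on $[\tilde s-n\pi,\infty)$. By minimality, every maximizer is a limit modulo $2\pi$ of a sequence $S^{n_k}\phi$ with $n_k\to\infty$. Hence $U$ sends maximizers to maximizers, and $U^n\phi$ is a maximizer for all $n\geq1$.

For large $M_0$, all ramps lie within $\pi/10$ of $\pi/2+\pi\Z$. Therefore $\dist(nh,\pi\Z)\leq\pi/5$ for all $n\geq1$, which forces $h=0$. In the same way, Lemma \ref{local} gives $\dist(n\beta,2\pi\Z)\leq\pi/5$ for all $n\geq1$, so $\beta\in2\pi\Z$. By Proposition \ref{order}, $\tilde\phi=\phi+\beta$ everywhere. This proves item 2.

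\medskip\noindent
(c) \emph{$\Lambda_\omega$ is a control set.} It is a precontrol set, because the flow on $\DD_\omega$ is minimal. By Lemma \ref{nested}, maximality follows once we show that
$$\overline{\OC^+(x)}\cap K\subset\Lambda_\omega\qquad\mbox{for every }x=z_\phi(a)\in\Lambda_\omega .$$
Let $y\in K$ be a limit of points $z_n(b_n)$, where $b_n\geq a$ and $z_n$ is a solution with $z_n(a)=x$. Extend $z_n$ to the past by $z_\phi$, and let $\phi_n$ be its phase that equals $\phi$ before $a$. Then $E\geq0$ along $z_n$ at all times.

This inequality is preserved if we replace $(z_n,\phi_n)$ by $(z_n(\cdot+k\pi),S^k\phi_n+2\pi l)$ with $k,l\in\Z$. We may thus assume that $b_n\in[0,\pi]$ and $\phi_n(0)\in[0,2\pi]$. Along a subsequence, $b_n\to b$ and $\phi_n$ tends to a phase $\chi$. By (\ref{solution}), $z_n$ tends to a solution $z$ with phase $\chi$, which satisfies $z(b)=y$ and $E\geq0$.

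Since $y\in K$, we can change $\chi$ after time $b$ so that $z$ stays in $K$ at all times. Then $E\leq0$, while $E\geq0$ still holds by monotonicity. So $\chi$ is a maximizer, and $y=z_\chi(b)\in\Lambda_\omega$.
\end{proof}

\section{Control sets of LCSs on $S^1\ltimes\C^2$}

We can now state and prove the result on the group.

\begin{theorem}\label{main}
Let $I\subset(0,\infty)$ be a compact interval, and let $M_0$ be as in Theorem \ref{reduced}. Assume that $\lambda\in I$, $M\geq M_0$ and $|m|\leq1/M$. Then $\Sigma_G$ satisfies the LARC, and the bounded open set $S^1\times\CC$ is its only control set with nonempty interior. Moreover:
\begin{enumerate}
\item If $\mu=-1$, then for every $\omega\in[0,1]$ the boundary of $S^1\times\CC$ contains a control set homeomorphic to $\DD_\omega$. For $\omega=p/q$ in lowest terms it is a periodic orbit of least period $q\pi$, and for irrational $\omega$ it contains no equilibrium and no periodic orbit. In particular, $\Sigma_G$ has $2^{\aleph_0}$ pairwise non-homeomorphic compact control sets;
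\item If $\omega\in(0,1)$ and $1,\mu,\omega$ are linearly independent over $\mathbb{Q}$, then that boundary contains a control set homeomorphic to $S^1\times\DD_\omega$.
\end{enumerate}
\end{theorem}

The first assertions are Propositions \ref{conjugation} and \ref{open}. We prove the two items separately. Note that a precontrol set of $\Sigma_G$ projects to one of $\Sigma_{\C^2}$, and so lies in $S^1\times K$.

\subsection{The case $\mu=-1$}

Fix $t_0\in S^1$, take $\kappa$ as in the proof of Theorem \ref{reduced}, and define
$$D_\omega=\bigl\{(t_0+\phi(s)-s,\ z_\phi(s));\ \phi\mbox{ is a maximizer},\ s\in\R\bigr\}.$$
Since $S\phi(s)-s=\phi(s+\pi)-(s+\pi)$, the first coordinate is a continuous function on $\DD_\omega$. Thus $D_\omega$ is the graph of a continuous map $\Lambda_\omega\to S^1$, and it is homeomorphic to $\DD_\omega$. The curves defining $D_\omega$ are solutions, because $\dot t=w-1$. By minimality of the flow, $D_\omega$ is a precontrol set.

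For maximality, let $(t,y)\in S^1\times K$ belong to the closure of the positive orbit of a point of $D_\omega$, and repeat step (c) of the proof of Theorem \ref{reduced}. The approximating solutions have first coordinate $t_0+\phi_n(s)-s$. This expression is preserved by the translations made there, and it passes to the limit. Hence $(t,y)=(t_0+\chi(b)-b,z_\chi(b))\in D_\omega$, and $D_\omega$ is a control set.

The statements on equilibria and periodic orbits follow from items 1 and 2 of Theorem \ref{reduced}. The orbits of $GL(2,\Z)$ are countable, so Theorem \ref{fokkink} gives $2^{\aleph_0}$ homeomorphism classes.

\subsection{The rationally independent case}

Consider the flow on $S^1\times\Lambda_\omega$ given by the bounded solutions. On the section formed by the points $(t,z_\phi(0))$, use the coordinates $(t-\phi(0),d)\in S^1\times X_\omega$. The return map is then the product of the rotation by the angle $\pi(\mu+1)$ and the shift $T$.

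This map factors onto the translation of $\R^2/\Z^2$ by $((\mu+1)/2,\omega)$, which is minimal by Kronecker's theorem. A nonempty closed invariant subset of the section therefore meets every fiber. In particular it contains all one-point fibers, and these are dense. So the flow is minimal, and $S^1\times\Lambda_\omega$ is a precontrol set. It is maximal because $\Lambda_\omega$ is, which completes the proof. \hfill$\Box$

\begin{remark}
If $A=\diag(\lambda+i\mu_1,\lambda+i\mu_2)$ with $\mu_1>\mu_2$, a rescaling gives $\mu_1-\mu_2=2$. The hypotheses of Theorem \ref{reduced} therefore hold on a set with nonempty interior in the space of the five parameters $\lambda,\mu_1,\mu_2,\min\Omega,\max\Omega$. Under these hypotheses $\mu_1\in\Omega$ and $\mu_2\notin\Omega$. So one factor is in the case where \cite{ADO} finds control sets in the boundary, and the other is in the case that it leaves open.
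\end{remark}

\begin{remark}
The equality of the two real parts is used from (\ref{solution}) on, and we make no claim when they differ. The constant $M_0$ is not explicit. Theorem \ref{main} also does not list all control sets of $\Sigma_G$. What it shows is that any classification of the control sets of one-input LCSs on $G$ must include every $\DD_\omega$.
\end{remark}

\end{document}
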